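# Long memory restores uniqueness for cooperative forward-backward SDEs in infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study coupled forward-backward stochastic differential equations with additive noise on an infinite horizon. The coefficients are Lipschitz, do not involve the martingale integrands, and may depend on a Markov chain and a Brownian motion. The generator is bounded in the forward variable and strictly dissipative in the backward variable. Add to every forward component a positive multiple, however small, of one independent fractional Brownian motion with Hurst index $H>1/2$. We prove that every cooperative system of this kind then has exactly one solution with bounded backward component, in any dimension and for any strength of coupling. The same holds without sign conditions for scalar systems whose drift depends on the backward variable linearly, with a constant nonzero coefficient. The threshold is sharp: for every $H\le 1/2$, Brownian motion included, an explicit scalar cooperative system has two solutions. More generally, a Gaussian moving average with a positive nondecreasing kernel gives uniqueness for all these cooperative systems if and only if its variance grows faster than linearly. As an application, we obtain Lipschitz feedback saddle points for a class of zero-sum games whose cost need not be convex-concave.

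## 1. Introduction

Forward-backward stochastic differential equations (FBSDEs) describe systems whose motion depends on expectations of their own future. They arise as optimality systems in stochastic control and as equilibrium conditions in games. Lipschitz continuity does not make them uniquely solvable on long time intervals [1], because expectations can become self-fulfilling.

Two kinds of hypothesis on the coefficients exclude this. One is monotonicity of the coupling [15], used on an infinite horizon in [25] and extended to domination-monotonicity in [29]. The other is that the coupling be weak compared with the dissipation [24]. In a cooperative system the two components may reinforce each other strongly, and both hypotheses then fail. Order methods give existence for such systems [2, 9], but not uniqueness.

Uniqueness can also come from the noise. On a finite horizon, nondegenerate Brownian noise makes Markovian FBSDEs with bounded Lipschitz data well posed [8, 19], and this has been used in mean field games [11]. On an infinite horizon, the closest results known to us concern binary-action coordination games. Frankel and Pauzner [13] proved uniqueness when payoffs are shifted by a Brownian motion; see also [5], and [12] for shocks whose mean reversion dies out. Those arguments translate one equilibrium onto another, and rely on shocks having a permanent effect. In a dissipative system the effect of every shock fades.

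Much less is known for fractional Brownian motion (fBm). It regularizes forward equations, and does so better when $H$ is smaller [6, 23]. Linear-quadratic problems with additive fBm can be solved explicitly [10]. For coupled forward-backward stochastic Volterra equations, well-posedness on an arbitrary horizon is recorded as open in [28].

Liu, Fan and Li [18] introduced an infinite horizon zero-sum problem driven by a Brownian motion, a Markov chain and an fBm with $H>1/2$. They sought to solve its FBSDE assuming only Lipschitz continuity and dissipativity of each equation in its own variable. These hypotheses alone are not enough: the proof of their Lemma 5.2 needs smallness of a constant determined by the data, and Section 5.2 below gives a counterexample. We show that, for two classes of systems, the fractional noise itself supplies what is missing. Throughout, the noise is additive and the coefficients are Lipschitz and independent of the fBm. The generator is bounded in the forward variable and strictly dissipative in the backward one. The contributions are these.

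- **Well-posedness for $H>1/2$.** If the fBm enters all forward components positively, every cooperative system has a unique solution on the infinite horizon. Its decoupling field is Lipschitz, and terminal data are forgotten exponentially fast (Theorem 5.1). Scalar systems with a constant linear coupling in the drift need no sign condition.
- **Sharpness.** Uniqueness fails for every $H\le1/2$ (Theorem 5.2). Among moving averages with positive nondecreasing kernels, it holds for all cooperative systems exactly when the variance is superlinear (Corollary 5.3). Memory decides the matter, and the paths of the noise may even be smooth.
- **The time scale.** In a model system with Brownian noise, a long-memory perturbation of size $\varepsilon$ removes the multiplicity at horizons of order $\varepsilon^{-2/(2H-1)}$, up to a logarithm (Proposition 5.4).
- **Zero-sum games.** For linear dynamics, quadratic control costs and a state cost with bounded Lipschitz gradient, we obtain a Lipschitz feedback saddle point under the structural conditions of Assumption D (Theorem 6.1). We use neither the convexity-concavity of [27] nor the Brownian change of drift of [14].

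The proof studies the matrix $\Gamma(t,s)$ that transmits a change of expectations at time $s$ back to time $t$, together with the gradient $P$ of the decoupling field. Let $k$ be the impulse response of the noise. For a cooperative system, dissipativity and the boundedness of the backward component give, respectively,
$$E\int|\Gamma|\,ds\le C+C\,E\int|\Gamma P|\,ds,\qquad E\int k(s-t)|\Gamma P|\,ds\le C+C\,E\int|\Gamma|\,ds .$$
If $k$ is unbounded, these inequalities close, however large $C$ is.

Several tools are borrowed. The continuation of decoupling fields through a Riccati equation follows [20], the shift of Wiener measure follows Bismut [4], and the passage from integrability to exponential decay is Datko's argument [7]. The counterexample uses events analogous to the evident beliefs of [21].

Section 2 states the assumptions. Section 3 collects facts about finite horizons, and Section 4 proves the estimates that are uniform in the horizon. Section 5 treats the infinite horizon, Section 6 treats the game, and Section 7 concludes.

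## 2. Preliminaries and notations

We write $|\cdot|$ for the Euclidean and operator norms, and $\mathbf 1=(1,\dots,1)^\top$. Inequalities between vectors or matrices are entrywise.

Let $(\Omega,\mathcal F,\mathbb F,\mathbb P)$ be the usual augmentation of a product of two filtered spaces. The first, with filtration $\mathbb G$, is arbitrary. It may carry a Brownian motion $W$, a Markov chain $\alpha$ and any other randomness. The second is the Wiener space of a one-dimensional Brownian motion $V$. We write $E_t=E[\,\cdot\,|\mathcal F_t]$, and $L^0_t$ for the $\mathcal F_t$-measurable random vectors in $\mathbb R^n$.

The noise is a continuous $\mathbb R^n$-valued process
$$N(t)=U(t)+\int_0^tK(t,s)\,dV(s).$$
Here $U$ is continuous and $\mathbb G$-adapted, for instance $U=\int\sigma(s,\alpha(s))\,dW(s)$. The kernel $K$ is deterministic and Borel, with $K(t,\cdot)\in L^2(0,t)$. We consider
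$$\begin{cases}dx(s)=b(s,x(s),y(s))\,ds+dN(s),\\ dy(s)=-f(s,x(s),y(s))\,ds+dM(s),\end{cases}\tag{2.1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, and $b,f$ are $\mathbb G$-progressive for fixed $(x,y)$.

A *trajectory* on an interval is an adapted pair $(x,y)$ that satisfies (2.1) for some martingale $M$, with $x$ continuous and $y$ càdlàg and bounded. A *solution on* $[t_0,\infty)$ is a trajectory with prescribed $x(t_0)=\xi\in L^0_{t_0}$.

*Remark.* In [18] the backward equation contains an integral against the fBm. With such an integral, even linear backward equations fail to be solvable for some square-integrable data [3]. The martingale formulation (2.1) is the one that yields saddle points in Section 6.

**Assumption A.** There is a nondecreasing right-continuous function $k:[0,\infty)\to[0,\infty)$, positive on $(0,\infty)$, such that:

(i) for all $s>0$ and all $i$, the function $t\mapsto K_i(t,s)-k(t-s)$ is nonnegative, nondecreasing and right-continuous on $[s,\infty)$;

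(ii) $k(v)\to\infty$ as $v\to\infty$.

We extend $k$ and $K(\cdot,s)$ by zero to the left, and write $k(dv)$ and $K(dt,s)$ for their Stieltjes measures.

The main example is $\int_0^t\gamma(s)\,dB^H(s)$ with $1/2<H<1$, where $\gamma$ is deterministic and bounded and all its components are at least some $\gamma_0>0$. By [22, Section 5.1.3], $B^H$ generates the same filtration as a Brownian motion $V$, and the kernel of this integral is
$$K(t,s)=c_H\int_s^t\gamma(v)\,(v/s)^{H-1/2}(v-s)^{H-3/2}\,dv.\tag{2.2}$$
Thus Assumption A holds with $k(v)=c_H\gamma_0v^{H-1/2}/(H-\frac12)$. An $n$-dimensional fBm is also covered, since its projection on $\mathbf 1^\perp$ can be included in $U$.

**Assumption B.** There are constants $L,\rho>0$ such that:

(i) $b$ and $f$ are $L$-Lipschitz in $x$ and in $y$, $b(\cdot,0,0)$ is a.s. locally integrable, and $|f(s,x,0)|\le L$;

(ii) $\langle f(s,x,y)-f(s,x,\bar y),y-\bar y\rangle\le-\rho|y-\bar y|^2$.

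**Assumption C.** One of the following holds.

(C1) The system is *cooperative*: $f$ is nondecreasing in $x$, and $b_i$ is nondecreasing in $x_j$ for $j\ne i$. If $m>1$, we also require that $b$ be nondecreasing in $y$, and that $f_i$ be nondecreasing in $y_j$ for $j\ne i$.

(C2) $n=m=1$ and $b(s,x,y)=b_0(s,x)+\beta y$ with a constant $\beta\neq0$. Moreover $N=U+\gamma B^H$ with a constant $\gamma>0$ and $1/2<H<1$, and $k$ is the function given after (2.2), with $\gamma_0=\gamma$.

No relation between $L$, $\rho$ and the size of the noise is imposed. Put $c_0=L/\rho$.

**Lemma 2.1.** *Under Assumption B, every trajectory on $[t,T]$ satisfies*
$$|y(s)|\le c_0+e^{-\rho(T-s)}E_s|y(T)|.$$
*In particular, $|y|\le c_0$ for every solution on $[t_0,\infty)$.*

*Proof.* For $y\ne0$ we have $-\langle y/|y|,f(s,x,y)\rangle\ge\rho|y|-L$. By convexity of the norm, $e^{-\rho s}|y(s)|+L\int_0^se^{-\rho r}dr$ is therefore a submartingale. ∎

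*Remark.* The proof only needs $y$ to be integrable. Hence a pair satisfying (2.1) with $E\int_{t_0}^\infty e^{-2\mu s}|y|^2ds<\infty$ for some $\mu\le\rho$ has bounded $y$. Our uniqueness statements therefore also hold in these weighted spaces.

## 3. Finite horizon FBSDE

Let Assumption B hold. Fix $T<\infty$ and $c\in[-c_0,c_0]$, and impose $y(T)=c\mathbf 1$.

We call this problem *$\Lambda$-regular on $[t_*,T]$* if it has exactly one solution for each $t\in[t_*,T]$ and each initial state $x(t)=\xi\in L_t^0$, and the *decoupling field* $\theta_t(\xi)=\theta^{T,c}_t(\xi):=y(t)$ satisfies
$$|\theta_t(\xi)-\theta_t(\bar\xi)|\le\Lambda|\xi-\bar\xi|\quad\text{a.s.}\tag{3.1}$$
By uniqueness, $y(s)=\theta_s(x(s))$ along every solution. By (3.1), $\theta_t$ is *local*: $\theta_t(\xi)=\theta_t(\bar\xi)$ on $\{\xi=\bar\xi\}$.

**Lemma 3.1.** *Suppose the problem is $\Lambda$-regular on $[t_*,T]$, with $\Lambda\ge1$.*

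*(i) It is $2\Lambda$-regular on $[(t_*-\delta)^+,T]$, for some $\delta=\delta(L,\Lambda)>0$.*

*(ii) Let $(x,y)$ be the solution from $(t,\xi)$, with $t\ge t_*$. Let $(\tilde x,\tilde y)$ be progressive, with $\tilde x$ continuous and $\tilde y$ bounded. Suppose that for all $s\in[t,T]$*
$$\Big|\tilde x(s)-\xi-\int_t^sb(r,\tilde x,\tilde y)\,dr-N(s)+N(t)\Big|\le\varepsilon,$$
$$\Big|\tilde y(s)-c\mathbf 1-E_s\int_s^Tf(r,\tilde x,\tilde y)\,dr\Big|\le\varepsilon.$$
*Then $|\tilde x-x|+|\tilde y-y|\le C(L,\Lambda,T)\,\varepsilon$.*

*Proof.* Take an interval $[t,t']$ of length at most $\delta$, with $t'\in[t_*,T]$. Given $\xi$ and a bounded progressive $y$, solve the forward equation from $(t,\xi)$ and put
$$\Phi_\xi y(s)=E_s\Big[\theta_{t'}(x(t'))+\int_s^{t'}f(r,x,y)\,dr\Big].$$
Suppose $|\xi-\bar\xi|\le a$ and $|y-\bar y|\le a'$, where $a,a'$ are $\mathcal F_t$-measurable. Gronwall's inequality gives $|x-\bar x|\le e^{L\delta}(a+L\delta a')$. For small $\delta$ it follows that
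$$|\Phi_\xi y-\Phi_{\bar\xi}\bar y|\le(\Lambda+L\delta)e^{L\delta}(a+L\delta a')+L\delta a'\le\tfrac32\Lambda a+\tfrac14a'.$$
So $\Phi_\xi$ is a contraction in the supremum norm, and its fixed point is $2\Lambda$-Lipschitz in $\xi$. Taking $t'=t_*$ and concatenating solutions proves (i).

For (ii), divide the horizon into such intervals. Suppose that $|\tilde y(t')-\theta_{t'}(\tilde x(t'))|\le C\varepsilon$ at the right end of one of them. Then $|\tilde y-\Phi_{\tilde x(t)}\tilde y|\le C\varepsilon$ on that interval. Hence $(\tilde x,\tilde y)$ is within $C\varepsilon$ of the solution from $(t,\tilde x(t))$ there. Backward induction gives this on every interval. Forward induction, using the Lipschitz dependence on the initial state, finishes the proof. ∎

Given progressive matrices $b_x,b_y,f_x,f_y$ bounded by a constant $L'$, consider the Riccati backward equation for $P\in\mathbb R^{m\times n}$,
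$$dP=-\mathcal R(P)\,ds+dM^P,\qquad \mathcal R(P)=f_x+f_yP+Pb_x+Pb_yP,\tag{3.2}$$
where $M^P$ is a martingale. For a bounded solution, define
$$\partial_s\Gamma(t,s)=\Gamma(t,s)(f_y+Pb_y)(s),\qquad\Gamma(t,t)=I.$$
These matrices are invertible, and $\Gamma(t,s)=\Gamma(t,r)\Gamma(r,s)$. If $m=1$, then $\Gamma>0$.

**Lemma 3.2.** *(i) For a terminal value with $|P(t')|\le\Lambda$, equation (3.2) has a solution bounded by $\Lambda+1$ on an interval whose length depends only on $L'$ and $\Lambda$. Bounded solutions are unique.*

*(ii) If the four matrices have the signs of the derivatives in (C1), and $P(t')\ge0$, then every bounded solution satisfies $P\ge0$ and $\Gamma\ge0$.*

*(iii) Let $P,\hat x,\hat y$ be bounded on $[t,t']$, with*
$$d\hat x=(b_x\hat x+b_y\hat y)\,ds+d\varphi,\qquad d\hat y=-(f_x\hat x+f_y\hat y+\psi)\,ds+d\hat M.$$
*Here $\varphi$ is adapted and continuous with integrable variation, $\psi$ is progressive and integrable, and $\hat M$ is a martingale. Then $q=\hat y-P\hat x$ satisfies*
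$$q(t)=E_t\Big[\Gamma(t,t')q(t')+\int_t^{t'}\Gamma(t,s)\big(P\,d\varphi+\psi\,ds\big)\Big].\tag{3.3}$$

*Proof.* Part (i) is the contraction principle in the supremum norm.

For (ii), observe that $\mathcal R(P)+\mu P\ge0$ for all $P\ge0$ in a given ball, provided $\mu$ is large. When $m=1$ this uses only that $Pb_y$ is a bounded scalar. Picard iteration in
$$P(s)=E_s\Big[e^{-\mu(t'-s)}P(t')+\int_s^{t'}e^{-\mu(r-s)}(\mathcal R(P)+\mu P)\,dr\Big]$$
then gives $P\ge0$ on successive short intervals. So $f_y+Pb_y$ has nonnegative off-diagonal entries, and $\Gamma\ge0$.

For (iii), the product rule gives $dq=-((f_y+Pb_y)q+\psi)\,ds-P\,d\varphi$, up to a martingale. Multiply by $\Gamma$ and integrate. ∎

**Lemma 3.3.** *Let Assumption C hold, and let the problem be $\Lambda$-regular on $[0,T]$. If a trajectory on $[t,T]$ satisfies $\tilde y(T)\le c\mathbf 1$, then $\tilde y(t)\le\theta_t(\tilde x(t))$. The same holds with both inequalities reversed.*

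*Proof.* We argue backward over short intervals $[t,t']$. In case (C1) we prove at the same time that $\theta_t$ preserves order, which is clear at time $T$.

Let $(x,y)$ be a solution on $[t,T]$. Put $\hat x=\tilde x-x$ and $\hat y=\tilde y-y$, and assume $\hat x(t)$ is bounded. Write the increments of $b$, $f$ and $\theta_{t'}$ as difference quotients, changing one coordinate at a time. This gives the system of Lemma 3.2(iii) with $\varphi=0$, $\psi=0$ and
$$\hat y(t')=G\hat x(t')+\eta,\qquad\eta=\tilde y(t')-\theta_{t'}(\tilde x(t')).$$
All the matrices are bounded in terms of $L,\Lambda,n,m$. In case (C1) they have the required signs, and $G\ge0$ by induction and locality.

Solve (3.2) with $P(t')=G$. By (3.3),
$$\hat y(t)=P(t)\hat x(t)+E_t[\Gamma(t,t')\eta].$$
Applied to two solutions, for which $\eta=0$, this shows that $\theta_t$ preserves order in case (C1); locality removes the boundedness of $\hat x(t)$. Applied with $\hat x(t)=0$, it carries the sign of $\eta$ from $t'$ to $t$. ∎

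## 4. Riccati BSDE

Let Assumptions A–C hold. In Lemmas 4.1–4.4 we make three temporary hypotheses:

- $b$ and $f$ have bounded continuous second derivatives in $(x,y)$;
- the problem is $\Lambda$-regular on $[t_0,T]$ for some $\Lambda$;
- along a given solution $(x,y)$ on $[t_0,T]$, equation (3.2), with the derivatives of $b,f$ as coefficients and with $P(T)=0$, has a bounded solution.

Constants denoted by $C$ depend only on the data in Assumptions A–C. They do not depend on $T$, $c$, $\Lambda$, the solution or the second derivatives. Terms written $O(\cdot)$ have deterministic bounds that may also depend on $T$, $\Lambda$, the second derivatives and $\sup|P|$.

Define $Z$ by $d\langle M,V\rangle=Z\,ds$. By Lemma 2.1, $y$ and $f(\cdot,x,y)$ are bounded by $C$. Hence, with $t'=(t+1)\wedge T$,
$$E_t\int_t^{t'}|Z|^2ds\le E_t|M(t')-M(t)|^2\le C.\tag{4.1}$$

**Lemma 4.1.** *(i) Let $\eta\in L^0_t$ and $c'\in\mathbb R$ be bounded by $1$. A trajectory with $\tilde x(t)=x(t)+\varepsilon\eta$ and $\tilde y(T)=(c+\varepsilon c')\mathbf 1$ satisfies*
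$$\tilde y(t)=y(t)+\varepsilon P(t)\eta+\varepsilon c'E_t\Gamma(t,T)\mathbf 1+O(\varepsilon^2).$$

*(ii) For almost every $t$,*
$$Z(t)=E_t\int_{[t,T]}\Gamma(t,s)P(s)\,K(ds,t).\tag{4.2}$$

*Proof.* In (i), the differences $\hat x=\tilde x-x$ and $\hat y=\tilde y-y$ are $O(\varepsilon)$ by Lemma 3.1(ii). Taylor's formula and (3.3) give the claim.

For (ii), fix $t<t_1<t_2\le T$ and put $h=1_{[t_1,t_2]}$. Let $(\tilde x,\tilde y)$ be the composition of $(x,y)$ with the shift $V\mapsto V+\varepsilon\int_0^\cdot h$. This shift preserves null sets and the filtration. It does not change $b$, $f$, $U$, $x(t)$ or $y(t)$. It replaces $N$ by $N+\varepsilon\varphi$, where
$$\varphi(s)=\int K(s,r)h(r)\,dr.$$
The function $\varphi$ is nondecreasing. It is continuous because the continuous Gaussian process $N-U$ is continuous in $L^2$.

Put $F_s=c\mathbf 1+\int_s^Tf(r,x,y)\,dr=y(s)+M(T)-M(s)$, and let $\tilde F_s$ be its shift. Girsanov's theorem gives
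$$\tilde y(s)=E_s\Big[\tilde F_s\exp\Big(-\varepsilon\int_s^Th\,dV-\frac{\varepsilon^2}2\int_s^Th^2dr\Big)\Big].$$
Since $\tilde F_s$ is bounded, Lemma 3.1(ii) shows that $\hat x$, $\hat y$ and $\tilde F_s-F_s$ are $O(\varepsilon)$. Also $E_s[F_s\int_s^Th\,dV]=E_s\int_s^TZh\,dr$. Expanding the exponential, we obtain
$$\hat y(s)=E_s\int_s^T(f_x\hat x+f_y\hat y-\varepsilon Zh)\,dr+O(\varepsilon^2).$$

Apply (3.3) to $\hat x$ and the conditional expectation on the right. Use $\hat x(t)=0$ and $\hat y(t)=0$, divide by $\varepsilon$, and let $\varepsilon\to0$. This gives
$$E_t\int_t^T\Gamma(t,s)P(s)\,d\varphi(s)=E_t\int_t^T\Gamma(t,r)Z(r)h(r)\,dr.$$

Let $D$ be a progressive version of the difference between the two sides of (4.2). By Fubini's theorem, the last identity reads $E_t\int_{t_1}^{t_2}\Gamma(t,r)D(r)\,dr=0$. Let $t_1\downarrow t$ and multiply by $\Gamma(t_0,t)$. It follows that $\int_{t_0}^\cdot\Gamma(t_0,r)D(r)\,dr$ is a continuous martingale of finite variation. So it vanishes, and $D=0$ almost everywhere. ∎

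To treat both cases together, set
$$\begin{aligned}w(t,s)&=|\Gamma(t,s)P(s)|,&\zeta(t)&=1+|Z(t)|&&\text{in case (C1)},\\ w(t,s)&=\Gamma(t,s),&\zeta(t)&=1+|Z(t)|+t^{1/2-H}&&\text{in case (C2)}.\end{aligned}$$
By (4.1), and because $H<1$ in case (C2),
$$E_t\int_t^{(t+1)\wedge T}\zeta^2\,ds\le C.\tag{4.3}$$
In case (C2) we may assume $\beta>0$, after replacing $y$ by $-y$ if necessary.

**Lemma 4.2.** *For almost every $t$,*
$$E_t\int_{[0,T-t]}w(t,t+v)\,k(dv)\le C\zeta(t).\tag{4.4}$$
*In case (C2), moreover, $P\ge-C$, and $s\mapsto e^{C_0s}\Gamma(t,s)$ is nondecreasing for a constant $C_0$ depending only on the data.*

*Proof.* In case (C1) we have $\Gamma P\ge0$ by Lemma 3.2(ii). Summing the components of (4.2) and using Assumption A(i) gives (4.4).

In case (C2), choose $p_0>0$ such that $\beta p^2-2L|p|-L\ge0$ for $p\le-p_0$. Let $\sigma$ be the first time $s\ge t$ at which $P(s)\ge-p_0$. Then $\sigma\le T$ and $\mathcal R(P)\ge0$ on $[t,\sigma)$. Hence $P(t)\ge E_tP(\sigma)\ge-p_0$, and we may take $C_0=L+\beta p_0$.

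By (2.2), the density $K'(s)=\partial_sK(s,t)$ is at least $k'(s-t)$. It is decreasing, because its logarithmic derivative is
$$\frac{H-1/2}{s}-\frac{3/2-H}{s-t}<0.$$
The function $\Gamma(t,s)-e^{-C_0(s-t)}$ is nonnegative, Lipschitz in $s$, and zero at $s=t$. Integration by parts therefore gives
$$\int_t^TK'\,\partial_s\Gamma\,ds\ge-C_0\int_t^\infty K'(s)e^{-C_0(s-t)}ds\ge-C(1+t^{1/2-H}).$$
The last step uses $(s/t)^{H-1/2}\le1+((s-t)/t)^{H-1/2}$.

Finally, $\beta\Gamma P=\partial_s\Gamma-f_y\Gamma\ge\partial_s\Gamma+\rho\Gamma$. Inserting this in (4.2) yields
$$\beta Z(t)\ge\rho\,E_t\int_t^Tk'(s-t)\Gamma(t,s)\,ds-C(1+t^{1/2-H}),$$
which proves (4.4). ∎

**Lemma 4.3.** *There is $\Lambda_*\ge1$, depending only on the data in Assumptions A–C, such that $|P|\le\Lambda_*$.*

*Proof.* Choose $\tau\in(0,1/2]$, depending only on $L$, with two properties: $e^{2L\tau}\le2$, and (3.2) with zero terminal value has a solution bounded by $1$ on intervals of length $2\tau$. Then $|P(t)|\le1$ for $t\ge T-2\tau$.

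Let $t\le T-2\tau$ and $s\in[t,t+\tau]$. Let $\Pi$ solve (3.2) on $[t,s]$ with $\Pi(s)=0$. We have
$$\mathcal R(P)-\mathcal R(\Pi)=(f_y+Pb_y)(P-\Pi)+(P-\Pi)(b_x+b_y\Pi).$$
Define $J$ by $J'=(b_x+b_y\Pi)J$ and $J(t)=I$. Then $|J|\le2$, and $\Gamma(t,\cdot)(P-\Pi)J$ is a martingale. Consequently
$$|P(t)|\le1+2E_t|\Gamma(t,s)P(s)|,\qquad t\le s\le t+\tau.\tag{4.5}$$

We claim that
$$|P(t)|\le C\zeta(t)\quad\text{for almost every }t.\tag{4.6}$$
In case (C1), put $s=t+v$ in (4.5), integrate against $k(dv)$ over $[0,\tau]$, and use (4.4) and $k(\tau)>0$. In case (C2), the lower bound on $P$ gives $\beta\Gamma|P|\le\partial_s\Gamma+C\Gamma$. Since $e^{C_0s}\Gamma$ is nondecreasing,
$$\beta\int_t^{t+\tau}\Gamma|P|\,ds\le\Gamma(t,t+\tau)+C\int_t^{t+\tau}\Gamma\,ds\le C\int_t^{t+2\tau}\Gamma\,ds.$$
As $k'$ is bounded below on $(0,1]$, averaging (4.5) in $s$ and using (4.4) gives (4.6) again.

By (4.3) and (4.6), there is $\delta\in(0,\tau]$, depending only on the data, such that
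$$E_r\int_r^{(r+\delta)\wedge T}2L(1+|P|)\,ds\le\tfrac12\quad\text{for all }r.$$
Khasminskii's lemma [17] states that if $a\ge0$ is progressive and $E_r\int_r^{t'}a\,ds\le\frac12$ for all $r\in[t,t']$, then $E_t\exp\int_t^{t'}a\,ds\le2$. Thus $E_t|\Gamma(t,s)|^2\le2$ for $s\le t+\delta$. Average (4.5) over $s\in[t,t+\delta]$ and apply the Cauchy–Schwarz inequality:
$$|P(t)|\le1+\frac C\delta(2\delta)^{1/2}\Big(E_t\int_t^{t+\delta}\zeta^2ds\Big)^{1/2}\le C.\qquad∎$$

The next lemma is the only place where the unboundedness of $k$ is used.

**Lemma 4.4.** *There is $\lambda>0$, depending only on the data in Assumptions A–C, such that*
$$E_t|\Gamma(t,T)|\le Ce^{-\lambda(T-t)}.$$

*Proof.* Fix $t$ and an event in $\mathcal F_t$ of positive probability. Let $E'$ denote expectation conditional on that event, and put
$$g(s)=E'|\Gamma(t,s)|,\qquad a(s)=E'w(t,s).$$
By Lemma 4.3, $|\Gamma(t,s')|\le C|\Gamma(t,s)|$ whenever $|s-s'|\le1$, and $a(s)\le Ce^{C(s-t)}$.

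Multiply (4.4), taken at time $r$, by $|\Gamma(t,r)|$ and integrate over $r\in[t,T]$. On the left, use $w(t,s)\le|\Gamma(t,r)|\,w(r,s)$ and Fubini's theorem. On the right, use (4.3) on each interval $[t+j,t+j+1]$. This gives
$$\begin{aligned}\int_t^Tk(s-t)a(s)\,ds&\le CE'\int_t^T|\Gamma(t,r)|\zeta(r)\,dr\\&\le C\sum_{0\le j<T-t}g(t+j)\le C+C\int_t^Tg\,ds.\end{aligned}\tag{4.7}$$

Next,
$$\int_t^Tg\,ds\le C+C\int_t^Ta\,ds.\tag{4.8}$$
In case (C2) this holds because $g=a$. In case (C1), define $\Psi$ by $\partial_s\Psi(r,s)=\Psi(r,s)f_y(s)$ and $\Psi(r,r)=I$. Assumption B(ii) gives $|\Psi(r,s)|\le e^{-\rho(s-r)}$. So (4.8) follows from
$$\Gamma(t,s)=\Psi(t,s)+\int_t^s\Gamma(t,r)P(r)b_y(r)\Psi(r,s)\,dr.$$

Together, (4.7) and (4.8) give a constant $C_1\geq 1$ such that
$$\int_t^Tk(s-t)a(s)\,ds\le C_1+C_1\int_t^Ta\,ds.$$
Choose $v_0$ with $k(v_0)\ge2C_1$. The part of the right side with $s>t+v_0$ is absorbed by the left side, and we obtain
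$$\int_t^Ta\,ds\le1+2\int_t^{(t+v_0)\wedge T}a\,ds.\tag{4.9}$$
The right side is bounded independently of $T$. By (4.8), $\int_t^Tg\,ds\le C_2$ for a constant $C_2\ge1$.

Since $t$ and the event were arbitrary, $E_s\int_s^T|\Gamma(s,r)|\,dr\le C_2$ for every $s$. Therefore $I(s)=\int_s^Tg\,dr$ satisfies
$$I(s)\le C_2\,g(s)=-C_2I'(s),$$
so that $I(s)\le C_2e^{-(s-t)/C_2}$. If $T-t\ge1$, then $g(T)\le CI(T-1)$; otherwise $g(T)\le C$. In both cases
$$g(T)\le CC_2\,e^{-(T-t)/C_2}.\tag{4.10}$$
This proves the lemma. ∎

We now remove the temporary hypotheses.

**Theorem 4.5.** *Let Assumptions A–C hold. There are constants $\Lambda_*,C,\lambda>0$ such that, for all $T<\infty$ and $|c|\le c_0$, the problem is $\Lambda_*$-regular on $[0,T]$ and*
$$|\theta_t^{T,c}(\xi)-\theta_t^{T,0}(\xi)|\le Ce^{-\lambda(T-t)}.\tag{4.11}$$

*Proof.* First let $b,f$ have bounded continuous second derivatives. Suppose that the problem is $\Lambda_*$-regular on $[t_*,T]$, and that (3.2) has a solution bounded by $\Lambda_*$ along each solution there. This is true for $t_*=T$.

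By Lemmas 3.1(i) and 3.2(i), both properties extend to $[(t_*-\delta)^+,T]$ with the constant $2\Lambda_*$, where $\delta$ depends only on $L$ and $\Lambda_*$. Lemma 4.3 restores the bound $|P|\le\Lambda_*$.

If $\xi-\bar\xi$ is bounded, divide the segment between $\xi$ and $\bar\xi$ into $j$ equal parts. Apply Lemma 4.1(i) to each part and let $j\to\infty$. This gives (3.1) with the constant $\Lambda_*$, and locality extends it to all $\xi,\bar\xi$. After finitely many steps we reach $t_*=0$. Subdividing the interval between $0$ and $c$ in the same way, and using Lemma 4.4, proves (4.11).

For Lipschitz coefficients, mollify $b$ and $f$ in $(x,y)$. The approximations converge uniformly. They satisfy Assumptions B and C with $2L$ in place of $L$, so the constants above are uniform. By Lemma 3.1(ii), their solutions form a Cauchy sequence in the supremum norm. The limit solves the original problem. The same lemma shows that every solution of the original problem equals this limit. Both estimates pass to the limit. ∎

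## 5. Infinite horizon FBSDE

### 5.1. Noise with long memory

**Theorem 5.1.** *Let Assumptions A–C hold. For every $t_0\ge0$ and $\xi\in L^0_{t_0}$, system (2.1) has exactly one solution on $[t_0,\infty)$. It satisfies $y(s)=\theta_s(x(s))$, where*
$$|\theta_s(\xi)|\le c_0,\qquad|\theta_s(\xi)-\theta_s(\bar\xi)|\le\Lambda_*|\xi-\bar\xi|.$$
*Moreover, every trajectory on an interval $[t,T]$ with $|\tilde y(T)|\le c_0$ satisfies*
$$|\tilde y(s)-\theta_s(\tilde x(s))|\le Ce^{-\lambda(T-s)},\qquad t\le s\le T.\tag{5.1}$$

*Proof.* For such a trajectory, Lemma 3.3 gives
$$\theta_s^{T,-c_0}(\tilde x(s))\le\tilde y(s)\le\theta_s^{T,c_0}(\tilde x(s)).$$
By (4.11), inequality (5.1) therefore holds with $\theta^{T,0}$ in place of $\theta$.

By Lemma 2.1, this applies to the solutions with horizon $T'>T$ and terminal value $0$. Hence $|\theta_s^{T',0}-\theta_s^{T,0}|\le Ce^{-\lambda(T-s)}$. So $\theta^{T,0}_s$ converges as $T\to\infty$ to a map $\theta_s$ with the stated bounds, and (5.1) follows.

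Any two trajectories on $[t_0,T]$ with terminal values bounded by $c_0$ now satisfy
$$|y(s)-\tilde y(s)|\le\Lambda_*|x(s)-\tilde x(s)|+Ce^{-\lambda(T-s)}.$$
If they start from the same state, Gronwall's inequality shows that their distance on any fixed bounded interval tends to zero as $T\to\infty$. Applied to the finite horizon solutions with terminal value $0$, this gives existence. Applied to two solutions on $[t_0,\infty)$, which are bounded by $c_0$, it gives uniqueness. Letting $T\to\infty$ in (5.1) gives $y(s)=\theta_s(x(s))$. ∎

*Remark.* The filtration $\mathbb G$ is arbitrary, so adding independent extrinsic randomness creates no further solutions.

**Example.** Let $n=m=1$ and $\beta,\rho>0$, and consider
$$\begin{cases}dx=(\beta y-x)\,ds+dN,\qquad x(0)=0,\\ dy=\rho\,(y-\tanh x)\,ds+dM.\end{cases}\tag{5.2}$$
Assumptions B and (C1) hold. Let $N=\sigma W+\gamma B^H$ with $H>1/2$. Then (5.2) has a unique solution for all $\beta,\rho,\gamma>0$ and all $\sigma$.

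### 5.2. Noise with short memory

**Theorem 5.2.** *Let $N$ be one of the following:*

*(i) $N(t)=\int_0^tk(t-s)\,dV(s)$, where $k\ge0$ is nondecreasing, right-continuous and bounded;*

*(ii) $N=B^H$ with $0<H<1/2$.*

*Let $\rho=10^{-3}$. For all sufficiently large $\beta$, system (5.2) has two solutions on $[0,\infty)$ with $|y|\le1$, one with $y(0)\ge1/2$ and one with $y(0)\le-1/2$. In case (i), the threshold for $\beta$ depends only on an upper bound for $k$.*

*Proof.* Write
$$\Xi(v)=\int_0^ve^{-(v-r)}dN(r)=\int_0^v\kappa(v,r)\,dV(r),$$
and set $\kappa(v,r)=0$ for $r>v$. Define the forecast and its block norms by
$$F_t(v)=E_t\Xi(v)=\int_0^t\kappa(v,r)\,dV(r),\qquad\|F\|_j=\int_j^{j+1}|F(v)|\,dv.$$
We take $F_t$ as a continuous martingale in $L^2_{\rm loc}$. Put $d=10^4$.

*Step 1: revisions of the forecast.* We show that $\sup_vE\,\Xi(v)^2<\infty$, and that there is a summable sequence $e_l\ge0$ such that
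$$\mathbb P\big(\|F_s-F_t\|_{\lfloor s\rfloor+l}\le e_l\text{ for all }l\ge0\big)\ge1-\rho,\qquad t\le s\le t+d.\tag{5.3}$$

In case (i), $\kappa(v,r)=\kappa_0(v-r)$, where $\kappa_0(v)=\int_{[0,v]}e^{-(v-r)}k(dr)$. Both $\sup\kappa_0$ and $\int\kappa_0$ are at most $\sup k$, which bounds the variance of $\Xi$. The function $e^v\kappa_0(v)$ is nondecreasing, so integration by parts gives
$$|F_s(v)-F_t(v)|\le\kappa_0(v-t)\sup_{t\le t'\le t+d}\Big|\int_t^{t'}e^{r-t}\,dV(r)\Big|.$$
The supremum is at most a universal constant $R$ with probability at least $1-\rho$. We can therefore take $e_l=R\int_{l-1}^{l+d+1}\kappa_0$. Its sum is at most $R(d+3)\sup k$.

In case (ii), the variance is bounded because
$$\Xi(v)=e^{-v}N(v)+\int_0^ve^{-(v-r)}(N(v)-N(r))\,dr.$$
The kernel of $B^H$ satisfies $|\partial_vK(v,r)|\le C(v-r)^{H-3/2}$ [22, Section 5.1.3]. For $r\le s$ and $v\ge s+1$,
$$\kappa(v,r)=e^{-(v-s-1)}\kappa(s+1,r)+\int_{s+1}^ve^{-(v-v')}\partial_{v'}K(v',r)\,dv'.$$
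So the centered Gaussian variable $F_s(v)-F_t(v)$ has standard deviation at most $C(1+(v-s)^+)^{-1-2\nu}$, where $2\nu=1/2-H>0$. Take $e_l=R(1+l)^{-1-\nu}$ and $p>1/\nu$. By the inequalities of Minkowski and Markov, the complementary probability in (5.3) is at most $C_pR^{-p}\sum_l(1+l)^{-p\nu}$. This is less than $\rho$ for large $R$.

*Step 2: a self-sustaining family of events.* Let
$$G_t=\Big\{\|F_t\|_{\lfloor t\rfloor+l}\le\sum_{i\ge l}e_i\text{ for all }l\ge0\Big\}.$$
Then $G_0=\Omega$. If $t+1\le s\le t+d$, then $\lfloor s\rfloor\ge\lfloor t\rfloor+1$, so $G_t$ and the event in (5.3) together imply $G_s$. The event in (5.3) is independent of $\mathcal F_t$. Hence, on $G_t$,
$$\mathbb P(G_s^c\mid\mathcal F_t)\le\rho\quad(t+1\le s\le t+d),\qquad E_t\int_t^{t+d}|\Xi|\,ds\le C_*,\tag{5.4}$$
where $C_*=(d+2)\sum_ie_i+d\sup_v(E\,\Xi(v)^2)^{1/2}$.

*Step 3: a subsolution.* For progressive $y$ with $|y|\le1$, let $\mathcal Ty$ be the càdlàg version of
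$$\mathcal Ty(t)=E_t\int_t^\infty\rho e^{-\rho(s-t)}\tanh\Big(\Xi(s)+\beta\int_0^se^{-(s-r)}y(r)\,dr\Big)ds.$$
This map preserves order, and its fixed points give solutions of (5.2). Put
$$y_0(t)=\tfrac12-\tfrac32\,1_{G_t^c},\qquad q(s)=\int_0^se^{-(s-r)}y_0(r)\,dr.$$
Then $q\le\frac12$. On $G_t$, (5.4) gives
$$E_t\big(\tfrac12-q(s)\big)\le\tfrac32\big(e^{t+1-s}+\rho\big),\qquad t\le s\le t+d.$$

Let $\beta\ge\max(16,C_*)$. If $q\ge\frac14$ and $|\Xi|\le\beta/8$, then $\Xi+\beta q\ge2$. Hence, in all cases,
$$1-\tanh(\Xi+\beta q)\le\tfrac1{10}+8\big(\tfrac12-q\big)+16|\Xi|/\beta.$$
On $G_t$ it follows that
$$1-\mathcal Ty_0(t)\le\tfrac1{10}+12(e+1)\rho+16\rho+2e^{-\rho d}<\tfrac12.$$
On $G_t^c$ we have $\mathcal Ty_0(t)\ge-1=y_0(t)$. Thus $\mathcal Ty_0\ge y_0$.

The iterates $\mathcal T^jy_0$ increase, and by dominated convergence their limit gives a fixed point with $y(0)\ge1/2$. The estimates involved only $|\Xi|$, so also $\mathcal T(-y_0)\le-y_0$. Iterating from $-y_0$ gives a fixed point with $y(0)\le-1/2$. ∎

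*Remark.* For $k\equiv1$ the noise is a Brownian motion. System (5.2) then satisfies Assumption C of [18], with $\kappa_x=1$, $\kappa_y=-\rho$ and any weight exponent in $(-\rho,0)$. So that assumption does not imply uniqueness.

**Corollary 5.3.** *Say that a scalar noise $X$ restores uniqueness if, with $N=X\mathbf 1$, every system satisfying Assumption B and (C1) has a unique solution on $[t_0,\infty)$ for all initial data.*

*(i) For $0<H<1$, the process $B^H$ restores uniqueness if and only if $H>1/2$.*

*(ii) Let $X(t)=\int_0^tk(t-s)\,dV(s)$, with $k$ nondecreasing, right-continuous and positive on $(0,\infty)$. Then $X$ restores uniqueness if and only if $\operatorname{Var}X(t)/t\to\infty$.*

*Proof.* Combine Theorems 5.1 and 5.2. In (ii), $\operatorname{Var}X(t)/t=t^{-1}\int_0^tk^2$ tends to infinity exactly when $k$ is unbounded. ∎

The two arguments also identify the horizon at which long memory takes effect. Let $1/2<H<1$ and $0<\varepsilon\le1$, and put
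$$k(v)=1+\varepsilon v^{H-1/2},\qquad N(t)=\int_0^tk(t-s)\,dV(s),\qquad T_\varepsilon=\varepsilon^{-2/(2H-1)}.$$
Fix $\rho,\beta$ as in Theorem 5.2(i) for kernels bounded by $2$. Let $\Delta_\varepsilon(T)$ be the supremum of $\|y(0)-\tilde y(0)\|_\infty$ over pairs of trajectories of (5.2) on $[0,T]$ that start from $0$ and have $|y|,|\tilde y|\le1$.

**Proposition 5.4.** *There is a constant $C$, independent of $\varepsilon$, such that*
$$\Delta_\varepsilon(T)\ge1\quad\text{for }T\le T_\varepsilon,\qquad\Delta_\varepsilon(T)\le CT_\varepsilon\,e^{-T/(CT_\varepsilon)}\quad\text{for all }T.$$

*Proof.* The kernels $k$ and $k\wedge2$ generate the same noise on $[0,T_\varepsilon]$. So Theorem 5.2 gives the lower bound.

In case (C1), the constants $\Lambda_*$ and $C_1$ depend on $k$ only through a lower bound for $k(\tau)$. They are therefore independent of $\varepsilon$, and we may take $v_0=CT_\varepsilon$ in Lemma 4.4. Repeat the derivation of (4.7), integrating only over $r\in[t,(t+1)\wedge T]$. This gives
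$$\int_t^T\big(k(s-t)-k(s-t-1)\big)a(s)\,ds\le C.$$
For $s-t\le v_0$, concavity shows that the bracket is at least $\min(1,k'(v_0))\ge1/(CT_\varepsilon)$. By (4.8) and (4.9) we can take $C_2=CT_\varepsilon$. The upper bound now follows from (4.10), as in the proofs of (4.11) and (5.1). ∎

## 6. Zero-sum games with random coefficients

Let $1/2<H<1$, let $\gamma$ be as in (2.2), and let $\xi\in L^0_{t_0}$ be integrable. Consider the state equation
$$dx=(Ax+B_1u_1+B_2u_2)\,ds+\sigma\,dW+\gamma\,dB^H,\qquad x(t_0)=\xi,\tag{6.1}$$
and the cost
$$J(u_1,u_2)=E\int_{t_0}^\infty e^{-\mu s}\Big[\ell(s,x)+\tfrac12\langle Ru,u\rangle\Big]ds.\tag{6.2}$$
Here $\mu>0$ and $u=(u_1^\top,u_2^\top)^\top$. Player 1 minimizes and Player 2 maximizes, over bounded progressive controls. Put $B=(B_1,B_2)$ and $\Sigma=BR^{-1}B^\top$.

**Assumption D.** (i) All coefficients are $\mathbb G$-progressive; in particular, they may depend on $\alpha(s)$. The processes $A,B,\sigma,R,R^{-1}$ and $\ell(\cdot,0)$ are bounded. The gradient $\nabla\ell$ is bounded and uniformly Lipschitz in $x$.

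(ii) $R$ is symmetric, $R_{11}$ is positive definite, and $R_{22}$ is negative definite. Also $\langle Ax,x\rangle\le(\mu-\rho)|x|^2$ for some $\rho>0$.

(iii) One of the following holds for all $(s,\omega)$:

- $n=1$ and $\ell$ is convex in $x$;
- $n=1$ and $\ell$ is concave in $x$;
- $n=1$, $\gamma$ is constant, and $\Sigma$ is a nonzero constant;
- $A$ has nonnegative off-diagonal entries, $\Sigma\ge0$ entrywise, and $\nabla\ell$ is nonincreasing in $x$.

The cost is finite. Indeed, with $N=\int\sigma\,dW+\int\gamma\,dB^H$ we have $\frac d{ds}|x-N|\le(\mu-\rho)|x-N|+C(1+|N|)$, and $E|N(s)|$ grows polynomially.

The Hamiltonian system of the game is (2.1) with
$$b=Ax-\Sigma y,\qquad f=\nabla\ell(s,x)+(A^\top-\mu I)y.\tag{6.3}$$

**Theorem 6.1.** *Under Assumption D, the Hamiltonian system has a unique solution $(x^*,y^*)$ on $[t_0,\infty)$. Its decoupling field has a progressive version $\theta(s,x)$, and the feedback*
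$$\pi(s,x)=-R^{-1}B^\top\theta(s,x)$$
*is bounded and uniformly Lipschitz in $x$. Its components form a saddle point: for all bounded controls $u_1,u_2$,*
$$J(\pi_1,u_2)\le J(\pi_1,\pi_2)\le J(u_1,\pi_2).$$

*Proof.* After replacing $y$ by $-y$ in the second and fourth cases of D(iii), system (6.3) satisfies Assumptions A–C. So Theorems 4.5 and 5.1 apply.

For $a\in\mathbb Q^n$ and $s>t$, the solution from $(t,a)$ gives
$$|\theta_s(a)-\theta_t(a)|\le\Lambda_*|x(s)-a|+|y(s)-y(t)|.$$
Thus $s\mapsto\theta_s(a)$ is adapted and right-continuous in probability, so it has a progressive modification. Extending in $a$ by Lipschitz continuity defines $\theta(s,x)$. By locality, $\theta_s(\xi)=\theta(s,\xi)$. The same construction for $\theta^{T,0}$ defines a feedback $\pi^T$, and $|\pi^T-\pi|\le Ce^{-\lambda(T-s)}$.

Fix $T$, and let $J_T$ be the cost truncated at $T$. Let $(X,Y)$ solve (6.3) on $[t,T]$ with $Y(T)=0$, and put $\bar u=-R^{-1}B^\top Y$. Consider another bounded control $\bar u+\hat u$, with state $X+\hat x$ and $\hat x(t)=0$. The product rule for $e^{-\mu s}\langle Y,\hat x\rangle$ gives
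$$E\int_t^Te^{-\mu s}\big[\langle\nabla\ell(s,X),\hat x\rangle+\langle R\bar u,\hat u\rangle\big]ds=0.$$
So the two costs on $[t,T]$ differ by
$$E\int_t^Te^{-\mu s}\Big[\tfrac12\langle R\hat u,\hat u\rangle+O(|\hat x|^2)\Big]ds.\tag{6.4}$$

Now let $u$ be any bounded control, with state $x$. Take a uniform partition $(t_i)$ of $[t_0,T]$ with mesh $\delta$. Let $u^i$ follow $u$ until $t_i$ and the feedback $\pi^T$ afterwards. The states of $u^{i+1}$ and $u^i$ differ by $O(\delta)$. The controls differ by $u-\pi^T(s,x)+O(\delta)$ on $[t_i,t_{i+1})$, and by $O(\delta)$ later.

Apply (6.4) with $t=t_i$, sum over $i$, and let $\delta\to0$. We obtain
$$J_T(u)-J_T(u^0)=\tfrac12E\int_{t_0}^Te^{-\mu s}\big\langle R(u-\pi^T(s,x)),\,u-\pi^T(s,x)\big\rangle\,ds,$$
where $u^0$ does not depend on $u$. Subtract the same identity for $u^*=\pi(\cdot,x^*)$ and let $T\to\infty$. Dominated convergence gives
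$$J(u)=J(u^*)+\tfrac12E\int_{t_0}^\infty e^{-\mu s}\big\langle R(u-\pi(s,x)),\,u-\pi(s,x)\big\rangle\,ds.$$

When one player uses the feedback, (6.1) is well posed because $\pi$ is Lipschitz. Only the opponent's diagonal block of $R$ then remains in the integral, and its sign gives the stated inequality. ∎

**Example.** Take $n=1$, a constant $\gamma>0$, and
$$dx=(u_1+u_2)\,ds+\gamma\,dB^H,$$
$$J=E\int_0^\infty e^{-\mu s}\Big[\sqrt{1+x^2}+\tfrac12u_1^2-\tfrac12r(\alpha(s))u_2^2\Big]ds,$$
where $\alpha$ has finitely many states. Theorem 6.1 applies for all $\mu>0$ and all $r(i)>0$. The coefficient $\Sigma=1-1/r(\alpha(s))$ may change sign with the regime, and $r$ may be so small that $J$ is not concave in $u_2$.

## 7. Conclusion

For cooperative FBSDEs satisfying Assumption B, additive fractional noise gives uniqueness on an infinite horizon for all such systems exactly when $H>1/2$. The reason is that the cumulative response of the noise to an innovation is unbounded, while the backward component is bounded. This forces the influence of remote expectations to decay, and takes the place of a monotonicity or smallness condition on the coupling.

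We have not treated state-dependent diffusion coefficients, dependence on the martingale integrands, or generators unbounded in the forward variable. The last restriction excludes quadratic state costs from Section 6. We make no claim for systems outside Assumption C.
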